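# Sharp convergence criteria for Newton's method under ω\*-conditioned second derivative, for two classes of bounds that need not be nondecreasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method in Banach spaces under the pointwise condition $\|F'(x_0)^{-1}F''(x)\|\le\omega(\|x-x_0\|)$, where $\omega$ is continuous away from $0$ and integrable. For nondecreasing $\omega$, the best possible semilocal criterion is that Kantorovich's majorant function have a zero. We prove that this criterion and the classical error bounds remain valid if only $r\omega(r)$ is nondecreasing. The criterion also guarantees convergence, without any monotonicity, if the majorant is log-concave or the equation is a real scalar one. In all these cases the convergence is quadratic if the first zero of the majorant is simple. For general continuous $\omega$ the criterion is false, already in the Euclidean plane. Two nonlocal integral equations serve as applications.

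*Mathematics Subject Classification*: 65J15, 47J25, 49M15.

*Key words and phrases*: Newton's method, Banach space, semilocal convergence, majorizing sequence, ω-conditioned derivative.

## 1. Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces, and let $F$ be a continuously Fréchet differentiable operator from an open set $\mathcal D\subseteq\mathcal X$ into $\mathcal Y$. Integral equations, boundary value problems and their discretizations all lead to equations

$$F(x)=0. \tag{1.1}$$

The standard way to solve them is Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

A semilocal theorem deduces its convergence from information around $x_0$, without assuming that a solution exists.

Kantorovich's original theorem uses a constant bound for $F''$ (see [10]). Ezquerro and Hernández [6] let the bound be a monotone function of $\|x\|$. Argyros and Hilout [1] obtained quadratic convergence under the affine invariant conditions

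$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|F'(x_0)^{-1}F''(x)\|\le\omega(\|x-x_0\|), \tag{1.3}$$

with $\omega$ nondecreasing or nonincreasing. (They write $\omega^\star$; we drop the star.) Their analysis replaces $\omega$ by two Lipschitz-type constants.

For nondecreasing $\omega$ the best possible result is the majorant principle, developed by Kantorovich [10], Zabrejko and Nguen [14], Wang [12], and Ferreira and Svaiter [8]; see also [4], [5]. It says that (1.2) converges as soon as

$$f(t)=\eta-t+\int_0^t(t-s)\omega(s)\,ds \tag{1.4}$$

has a zero. It rests on the two-point estimate

$$\|F'(x_0)^{-1}(F'(y)-F'(x))\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}\omega(s)\,ds. \tag{1.5}$$

If $\omega$ is strictly decreasing, (1.5) does not follow from (1.3). It fails even for $F=f$ and $y=x_0=0$. The difficulty is that a Newton step need not point away from $x_0$, so it may meet larger values of $\omega$ than the corresponding scalar step does.

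The semilocal results known to us then lose information. One either replaces $\omega$ by $\omega(0)$, as in [1, Remark 2.7], or keeps only a modulus of continuity of $F'$, as in [2], [3]. In the *local* theory, where the bound is centred at a solution and only radial segments occur, monotonicity was removed by Wang and Li [13] and Ferreira [7]. Monotonicity of $r^{1-p}\omega(r)$ is used there to obtain rates.

Assuming (1.3), with $\omega$ continuous away from $0$ and integrable, and that $f$ has a zero in the range where (1.3) holds, we prove the following.

1. If $r\omega(r)$ is nondecreasing, then (1.2) converges and is majorized by Newton's sequence for $f$ (Theorem 2.3). This covers all nondecreasing bounds, decreasing bounds such as $c/(1+r)$, unbounded ones such as $cr^{p-1}$ with $0<p<1$, and their sums. The criterion and the error bounds are optimal.
2. If $f$ is log-concave up to its first zero, then (1.2) converges, however much $\omega$ oscillates (Theorem 2.5).
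3. On the real line no further condition is needed (Proposition 3.2). In the Euclidean plane some condition is needed, since the iterates can cycle (Theorem 3.4).

The proof of the first result replaces (1.5) by a maximum principle along the polygon through all previous iterates.

Section 2 contains the convergence analysis and a comparison with earlier results. Section 3 examines the sharpness of the hypotheses, and Section 4 gives applications.

## 2. Semilocal convergence analysis of Newton's method

Let $F'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$, and let $\overline U(x_0,r)$ be the closed ball with centre $x_0$ and radius $r$. Our standing conditions are:

$(\mathcal C_1)$ $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, where $\eta>0$.

$(\mathcal C_2)$ $\overline U(x_0,R)\subseteq\mathcal D$, and for $0<\|x-x_0\|\le R$ the derivative $F''(x)$ exists and satisfies
$$\|F'(x_0)^{-1}F''(x)\|\le\omega(\|x-x_0\|),$$
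where $\omega:(0,R]\to[0,\infty)$ is continuous and integrable.

$(\mathcal C_3)$ The function (1.4) has a zero in $(0,R]$. The smallest one is denoted by $t^\star$.

On $[0,t^\star)$ put
$$\sigma(t)=-f'(t)=1-\int_0^t\omega(s)\,ds,\qquad m(t)=\frac{f(t)}{\sigma(t)}.$$
We use the same formula for $\sigma$ on all of $[0,R]$, and set $m(t^\star)=0$. Since $f$ is convex, $\sigma>0$ and $t+m(t)\le t^\star$ on $[0,t^\star)$. Moreover,

$$m'=\kappa-1,\qquad\text{where }\ \kappa=\omega f/\sigma^2\ge0, \tag{2.1}$$

so $t+m(t)$ is nondecreasing. Newton's sequence for $f$ is
$$t_0=0,\qquad t_{n+1}=t_n+m(t_n).$$
It is nondecreasing, $t_1=\eta$, and $t_n\to t^\star$ because $f(t_n)\le t_{n+1}-t_n$. We always have $\sigma(t_n)>0$. Indeed, if $t_{n-1}<t_n=t^\star$, then $f$ is affine on $[t_{n-1},t^\star]$.

Taylor's formula gives

$$f(t_{n+1})=\int_{t_n}^{t_{n+1}}(t_{n+1}-s)\omega(s)\,ds,\qquad
\sigma(t_n)(t^\star-t_{n+1})=\int_{t_n}^{t^\star}(t^\star-s)\omega(s)\,ds. \tag{2.2}$$

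In particular, $t_n\to t^\star$ quadratically if $f'(t^\star)<0$.

In the proofs we translate and replace $F$ by $F'(x_0)^{-1}F$, so that **$x_0=0$ and $F'(0)=I$**.

We need two lemmas. The first collects facts that do not depend on the shape of $\omega$. Its part (b) is Kantorovich's argument for the modified Newton method [10].

**Lemma 2.1.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$.*

(a) *If $\|x-x_0\|\le t\le R$, then $\|F'(x_0)^{-1}F'(x)-I\|\le1-\sigma(t)$. If also $\sigma(t)>0$, then $F'(x)$ is invertible and $\|F'(x)^{-1}F'(x_0)\|\le1/\sigma(t)$.*

(b) *$F$ has exactly one zero $x^\star$ in $\overline U(x_0,t^\star)$. It has no zero $y\in\overline U(x_0,R)$ with $f(\|y-x_0\|)<0$.*

(c) *If $\|x-x_0\|\le t\le t^\star$ and $\|F'(x_0)^{-1}F(x)\|\le f(t)$, then $\|x-x^\star\|\le t^\star-t$.*

(d) *If the sequence (1.2) stays in $\overline U(x_0,t^\star)$ and converges, its limit is $x^\star$. If moreover $f'(t^\star)<0$, the convergence is quadratic: $\|x_{n+1}-x^\star\|\le K\|x_n-x^\star\|^2$ for some $K$ and all large $n$.*

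*Proof.* (a) Apply the mean value inequality to $F'$ on $[0,x]$, and then the Banach lemma.

(b) Let $S(x)=x-F(x)$ and $\varphi(t)=t+f(t)$. Then $\|S(0)\|\le\varphi(0)$ and $\|S'(x)\|\le\varphi'(\|x\|)$, and $\varphi'$ is nonnegative and nondecreasing. Hence
$$\|x\|\le t,\quad \|y-x\|\le u-t,\quad u\le R\quad\Longrightarrow\quad\|S(y)-S(x)\|\le\varphi(u)-\varphi(t).$$
The iterates $u_k=\varphi^k(0)$ increase to $t^\star$. By induction the iterates $z_k=S^k(0)$ satisfy $\|z_{k+1}-z_k\|\le u_{k+1}-u_k$, so they converge to a zero $x^\star\in\overline U(0,t^\star)$. Any zero $y$ in this ball satisfies $\|y-z_k\|\le t^\star-u_k$, again by induction, so $y=x^\star$. Finally, any zero $y\in\overline U(0,R)$ satisfies $\|y\|=\|S(y)\|\le\varphi(\|y\|)$, that is, $f(\|y\|)\ge0$.

(c) The case $t=t^\star$ follows from (b). For $t<t^\star$, part (a) gives
$$\|F(x)-F(x^\star)\|\ge\|x-x^\star\|\int_0^1\sigma(t+\theta(t^\star-t))\,d\theta=\|x-x^\star\|\,\frac{f(t)}{t^\star-t}.$$

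(d) By (a), $\|F(x_n)\|\le2\|x_{n+1}-x_n\|\to0$, so the limit is $x^\star$. If $x^\star=0$, the sequence is constant. Otherwise $F''$ is uniformly bounded on the segments $[x_n,x^\star]$ for large $n$. The claim then follows from $\|F'(x_n)^{-1}\|\le1/\sigma(t^\star)$ and
$$F'(x_n)(x_{n+1}-x^\star)=F(x^\star)-F(x_n)-F'(x_n)(x^\star-x_n).\qquad\blacksquare$$

For $x\in\mathcal D$ and any $y\in\mathcal X$, write
$$T_x(y)=F'(x_0)^{-1}\bigl(F(x)+F'(x)(y-x)\bigr).$$
Thus (1.2) says that $T_{x_n}(x_{n+1})=0$.

**Lemma 2.2.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$. For every continuous piecewise affine path $\gamma:[a,b]\to\overline U(x_0,R)$ and every $y\in\mathcal X$,*

$$\|T_{\gamma(b)}(y)-T_{\gamma(a)}(y)\|\le\int_a^b\omega(\|\gamma(s)-x_0\|)\,\|\gamma'(s)\|\,\|y-\gamma(s)\|\,ds, \tag{2.3}$$

*where the integrand is $0$ on constant pieces. Moreover, for $1\le j\le n$,*

$$\int_{t_{j-1}}^{t_n}\omega(s)(t_{n+1}-s)\,ds=\sigma(t_{j-1})(t_{n+1}-t_j). \tag{2.4}$$

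*Proof.* The function $s\mapsto T_{\gamma(s)}(y)$ is continuous. A nonconstant piece of $\gamma$ meets $0$ at most once, and elsewhere on that piece the function has derivative $F''(\gamma)(\gamma',y-\gamma)$. The mean value inequality gives (2.3).

The integrand in (2.4) is the derivative of $f(s)+f'(s)(t_{n+1}-s)$. This expression vanishes at $t_n$ and equals $-\sigma(t_{j-1})(t_{n+1}-t_j)$ at $t_{j-1}$. ∎

The main result uses the condition

$(\mathcal C_4)$ $r\omega(r)$ is nondecreasing on $(0,t^\star]$.

**Theorem 2.3.** *Assume $(\mathcal C_1)$–$(\mathcal C_4)$. Then the sequence (1.2) is well defined, stays in $\overline U(x_0,t^\star)$, and converges to the unique zero $x^\star$ of $F$ in this ball. The numbers $\lambda_n=\|x_n-x_0\|/t_n$ satisfy $1\ge\lambda_1\ge\lambda_2\ge\cdots$, and for $n\ge1$,*

$$\|x_n-x_j\|\le\lambda_n(t_n-t_j)\qquad(0\le j\le n), \tag{2.5}$$

$$\|x^\star-x_n\|\le\frac{\|x^\star-x_0\|}{t^\star}(t^\star-t_n)\le\lambda_n(t^\star-t_n)\le t^\star-t_n. \tag{2.6}$$

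*If $f'(t^\star)<0$, the convergence is quadratic.*

*Proof.* If $\omega(\eta)=0$, then $\omega=0$ on $(0,\eta]$ by $(\mathcal C_4)$. In that case $t^\star=\eta$ and $F$ is affine on $\overline U(0,\eta)$, so $x_n=x^\star$ and $t_n=t^\star$ for $n\ge1$, and all assertions hold.

We may therefore assume that $\omega>0$ on $[\eta,t^\star]$. By (2.2), $t_n<t_{n+1}<t^\star$ for all $n$.

We prove (2.5) and the monotonicity of $\lambda_n$ by induction. For $n=1$ they follow from $(\mathcal C_1)$. Suppose they hold up to $n$. Since $\|x_n\|\le t_n$, the point $y=x_{n+1}$ is defined.

*Step 1: the Newton polygon.* Let $\gamma:[0,t_n]\to\mathcal X$ be affine on each $[t_{k-1},t_k]$, with $\gamma(t_k)=x_k$. Convexity of the norm gives $\|\gamma(s)\|\le s$. On $(t_{k-1},t_k)$, the induction hypothesis gives $\|\gamma'(s)\|\le\lambda_k$, and therefore
$$\|\gamma(s)\|\ge\|x_k\|-\lambda_k(t_k-s)=\lambda_ks\ge s\|\gamma'(s)\|.$$
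On nonconstant pieces, $(\mathcal C_4)$ now yields

$$\omega(\|\gamma(s)\|)\,\|\gamma'(s)\|\le\frac{\|\gamma(s)\|\,\omega(\|\gamma(s)\|)}{s}\le\omega(s). \tag{2.7}$$

For $1\le j\le n$ we have $T_{x_{j-1}}(y)=F'(x_{j-1})(y-x_j)$, while $T_{x_n}(y)=0$. By Lemma 2.1(a), (2.3) and (2.7),

$$\sigma(t_{j-1})\|y-x_j\|\le\int_{t_{j-1}}^{t_n}\omega(s)\|y-\gamma(s)\|\,ds. \tag{2.8}$$

*Step 2: a maximum principle.* Set
$$\lambda=\max_{0\le i\le n}\frac{\|y-x_i\|}{t_{n+1}-t_i},$$
and let $j$ be the smallest index at which the maximum is attained. By convexity,
$$\|y-\gamma(s)\|\le\lambda(t_{n+1}-s)\qquad(0\le s\le t_n).$$
Suppose $j\ge1$. Then this inequality is strict on $[t_{j-1},t_j)$, and $\omega$ is positive near $t_j$. So (2.8) and (2.4) give
$$\sigma(t_{j-1})\|y-x_j\|<\lambda\,\sigma(t_{j-1})(t_{n+1}-t_j),$$
contrary to the choice of $j$. Hence $j=0$ and $\lambda=\lambda_{n+1}$. This is (2.5) for $n+1$.

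*Step 3: monotonicity.* We have
$$\lambda_{n+1}t_{n+1}=\|y\|\le\|x_n\|+\|y-x_n\|\le\lambda_nt_n+\lambda_{n+1}(t_{n+1}-t_n),$$
so $\lambda_{n+1}\le\lambda_n$. This closes the induction.

By (2.5), $\{x_n\}$ is a Cauchy sequence in $\overline U(0,t^\star)$. Lemma 2.1(d) identifies the limit and gives the quadratic rate. Since $\lambda_n$ decreases to $\|x^\star\|/t^\star$, letting $n\to\infty$ in (2.5) gives (2.6). ∎

**Remark 2.4.**

(a) *The criterion and the bounds are optimal.* Extend $\omega$ by a constant beyond $R$, take $\mathcal X=\mathcal Y=\mathbb R$ and $x_0=0$, and put

$$F_\eta(x)=\eta-x+\int_0^x(x-s)\omega(|s|)\,ds. \tag{2.9}$$

This function satisfies $(\mathcal C_1)$ and $(\mathcal C_2)$. If $(\mathcal C_3)$ fails, it has no zero in $[-R,R]$. If $(\mathcal C_3)$ holds, then $x_n=t_n$, and (2.5), (2.6) are equalities. So when $r\omega(r)$ is nondecreasing on $(0,R]$, condition $(\mathcal C_3)$ is necessary and sufficient for (1.2) to converge to a zero in $\overline U(x_0,R)$ for all spaces and operators satisfying $(\mathcal C_1)$ and $(\mathcal C_2)$.

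(b) If $\int_0^R\omega(s)\,ds=1$, then $(\mathcal C_3)$ means $f(R)\le0$, that is,

$$\eta\le\int_0^Rs\,\omega(s)\,ds. \tag{2.10}$$

(c) Any $\omega$ that is continuous on $[0,R]$ may be replaced by
$$\overline\omega(r)=\frac1r\max_{s\le r}s\,\omega(s),$$
which satisfies $(\mathcal C_4)$. This never exceeds the bound $\max_{s\le r}\omega(s)$ required by the classical theory. It is strictly smaller for all $r>0$ if $\omega$ is strictly decreasing.

Condition $(\mathcal C_4)$ limits how fast $\omega$ may decrease. Rapid decrease and oscillation are allowed by the alternative condition

$(\mathcal B)$ $f$ is log-concave on $(0,t^\star)$, that is, $\kappa=ff''/f'^2\le1$ there.

The quantity $\kappa$ is known as the degree of logarithmic convexity of $f$ (see [9]). The invariant set used in the next proof is a variant of the invariant regions of [8].

**Theorem 2.5.** *Assume $(\mathcal C_1)$–$(\mathcal C_3)$ and $(\mathcal B)$. Then the sequence (1.2) is well defined and converges to $x^\star$, quadratically if $f'(t^\star)<0$. With $r_n=\|x_n-x_0\|$ and $\varepsilon_n=\|F'(x_0)^{-1}F(x_n)\|$, we have*

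$$r_n\le t_n,\qquad\varepsilon_n\le f(r_n),\qquad\|x_n-x^\star\|\le t^\star-f^{-1}(\varepsilon_n), \tag{2.11}$$

*where $f^{-1}$ is the inverse of $f|_{[0,t^\star]}$. As long as $\varepsilon_n\ne0$,*

$$\varepsilon_{n+1}\le(e-2)\frac{\varepsilon_n^2}{f(r_n)}\le(e-2)\varepsilon_n. \tag{2.12}$$

*Proof.* The first two inequalities in (2.11) hold for $n=0$. Assume them for $n$, and write $x=x_n$, $r=r_n$. By Lemma 2.1(a), $y=x_{n+1}$ is defined. If $\varepsilon_n=0$, then $y=x$ and there is nothing to prove. Otherwise $r<t^\star$ and
$$0<\delta:=\|y-x\|\le\varepsilon_n/\sigma(r)\le m(r).$$
Hence $\|y\|\le r+m(r)\le t_{n+1}$.

For $0\le s<\delta$ put
$$\rho(s)=\Bigl\|x+\frac s\delta(y-x)\Bigr\|<t^\star,\qquad\theta(s)=\frac{\delta-s}{m(\rho(s))}.$$
The function $\rho$ is $1$-Lipschitz and vanishes at most once. By (2.1) and $(\mathcal B)$, $m$ is also $1$-Lipschitz. So $m(\rho(s))\ge m(r)-s\ge\delta-s$, and $0<\theta\le1$.

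Let $g\in C^1[0,1]$ satisfy

$$g'(\theta)\ge|g(\theta)|+\theta,\qquad g'(\theta)\ge|g(\theta)-\theta g'(\theta)|\qquad(0\le\theta\le1). \tag{2.13}$$

The function $\Psi(s)=f(\rho(s))\,g(\theta(s))$ is locally Lipschitz on $[0,\delta)$. Almost everywhere, with $\kappa=\kappa(\rho(s))$,
$$-\Psi'=\sigma(\rho)\bigl[\rho'g(\theta)+g'(\theta)\bigl(1+\theta(\kappa-1)\rho'\bigr)\bigr].$$
The bracket is affine in $\kappa\in[0,1]$. By (2.13) and $|\rho'|\le1$, it is at least $\theta$ for $\kappa=1$ and at least $0$ for $\kappa=0$. Therefore
$$-\Psi'\ge\sigma(\rho)\kappa\theta=\omega(\rho)(\delta-s).$$
As $s\to\delta$ we have $\Psi(s)\to f(\|y\|)g(0)$, because either $\theta(s)\to0$, or $\|y\|=t^\star$ and $f(\rho(s))\to0$. Applying (2.3) to the segment $[x,y]$, we obtain

$$\varepsilon_{n+1}\le\int_0^\delta\omega(\rho(s))(\delta-s)\,ds\le f(r)g(\theta(0))-f(\|y\|)g(0). \tag{2.14}$$

We use two choices of $g$. The function $g(\theta)=\theta-1$ satisfies (2.13) with equality. For it, (2.14) gives $\varepsilon_{n+1}\le f(r_{n+1})$, which closes the induction.

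The function $g(\theta)=e^\theta-1-\theta$ satisfies (2.13) too, since $g'=g+\theta$ and both $g$ and $\theta g'$ lie in $[0,g']$. As $g(\theta)\le(e-2)\theta^2$ and $\theta(0)\le\varepsilon_n/f(r)$, (2.14) gives (2.12).

Thus $\varepsilon_n\to0$. Lemma 2.1(c) with $t=f^{-1}(\varepsilon_n)\ge r_n$ gives the last inequality in (2.11), and hence convergence. The rate follows from Lemma 2.1(d). ∎

**Remark 2.6.** Given $(\mathcal C_3)$, each of the following implies $(\mathcal B)$.

(a) *$\omega(s)\le2\omega(t)$ whenever $0<s\le t\le t^\star$.* Indeed,
$$\sigma(s)^2\ge\int_s^{t^\star}2\omega(t)\sigma(t)\,dt\ge\omega(s)f(s).$$
So $\omega$ may oscillate arbitrarily fast within a factor of $2$.

(b) *$\omega$ is log-concave and $\int_0^R\omega(s)\,ds=1$.* Marginals of log-concave functions are log-concave [11]. Hence so are $\sigma(t)=\int_t^R\omega(s)\,ds$ and $\hat f(t)=\int_t^R\sigma(s)\,ds$. Since $f\le\hat f$, we get $\omega f\le\omega\hat f\le\sigma^2$.

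On the other hand, $cr^{p-1}$ with $0<p<1$ satisfies $(\mathcal C_4)$ but not $(\mathcal B)$. So neither theorem contains the other.

**Remark 2.7.** We compare Theorem 2.3 with earlier results.

(a) In [1, Theorem 2.3], $\omega$ is nondecreasing. The hypotheses there provide constants with $\int_0^t\omega(s)\,ds\le L_0t$ and $\omega(t)\le L$ on an interval $[0,r_0]$. They also ensure that the sequence
$$s_0=0,\qquad s_1=\eta,\qquad s_{n+1}=s_n+\frac{L(s_n-s_{n-1})^2}{2(1-L_0s_n)}$$
increases to some $s^\star\le r_0$. The error bound obtained is $s^\star-s_n$.

By induction and the first identity in (2.2), Newton's sequence for $f$ is then well defined, with $0\le t_{n+1}-t_n\le s_{n+1}-s_n$. Its limit is a zero of $f$. So $(\mathcal C_1)$–$(\mathcal C_4)$ hold with $R=r_0$, and $t^\star-t_n\le s^\star-s_n$. Thus Theorem 2.3 contains that result.

(b) For nonincreasing $\omega$, the criterion for quadratic convergence in [1, Remark 2.7] is $2\omega(0)\eta\le1$. It implies $(\mathcal C_3)$ for $\overline\omega\le\omega(0)$.

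(c) For nondecreasing $\omega$, our criterion is that of [8], [10], [12], [14]. By Remark 2.4(a) it cannot be improved there. The gain lies in the larger class of bounds.

(d) Put $W=1-\sigma$. Dubin's theorem [3] uses only the first estimate of Lemma 2.1(a), and so applies to every $\omega$. It requires a solution of
$$t=\eta+\frac{2}{1-W(t)}\int_0^tW(s)\,ds.$$
Condition $(\mathcal C_3)$ is the same equation without the factor $2/(1-W(t))$.

## 3. Sharpness of the hypotheses

The power of $r$ in $(\mathcal C_4)$ cannot be raised without losing the error estimate.

**Proposition 3.1.** *For every $\alpha>1$ there are data satisfying $(\mathcal C_1)$–$(\mathcal C_3)$, with strict inequality in $(\mathcal C_1)$ and $r^\alpha\omega(r)$ nondecreasing, such that $\|x^\star-x_n\|>t^\star-t_n$ for all large $n$.*

*Proof.* Let $\omega(r)=\frac12(\alpha-1)(1+r)^{-\alpha}$. Then $1/2\le\sigma\le1$. So for every $\eta$, condition $(\mathcal C_3)$ holds with $R=2\eta$.

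Write $E_n(\eta)=t^\star-t_n$. By (2.2), $0<E_1(\eta)\le\eta$ and
$$\tfrac12\omega(2\eta)E_n(\eta)^2\le E_{n+1}(\eta)\le\omega(\eta)E_n(\eta)^2\qquad(n\ge1).$$
With $q=\frac12\omega(2)E_1(1)>0$, this gives
$$E_n(1)\ge\frac{2\,q^{2^{n-1}}}{\omega(2)},\qquad E_n(\eta)\le\frac{(\eta\,\omega(\eta))^{2^{n-1}}}{\omega(\eta)}.$$
Since $\alpha>1$, we can fix $\eta>1$ with $\eta\,\omega(\eta)<q$. The function $F_1$ of (2.9) satisfies $(\mathcal C_1)$–$(\mathcal C_3)$ with this $\eta$. Its Newton errors are $E_n(1)$, and these eventually exceed $E_n(\eta)$. ∎

One may still ask whether $(\mathcal C_1)$–$(\mathcal C_3)$ alone imply convergence. The answer depends on the dimension.

**Proposition 3.2.** *If $\mathcal X=\mathcal Y=\mathbb R$ and $(\mathcal C_1)$–$(\mathcal C_3)$ hold, then (1.2) converges to $x^\star$, quadratically if $f'(t^\star)<0$.*

*Proof.* Replacing $F(x)$ by $-F(-x)$ if necessary, assume $F(0)\le0$. We show by induction that $0\le x_n\le t_n$ and $\Delta_n:=f(x_n)-|F(x_n)|\ge0$. This holds for $n=0$. If it holds up to $n$, then $x_{n+1}$ is defined and $x_{n+1}\le x_n+m(x_n)\le t_{n+1}$.

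If $x_n=0$, then $x_{n+1}=-F(0)\ge0$. Otherwise there is $j<n$ with $x_j<x_n\le x_{j+1}$. By (2.3),
$$T_{x_n}(x_j)\le F(x_j)+\int_{x_j}^{x_n}\omega(s)(s-x_j)\,ds\le-\sigma(x_j)(x_{j+1}-x_j)+\sigma(x_j)(x_n-x_j)\le0.$$
As $T_{x_n}$ is increasing, $x_{n+1}\ge x_j\ge0$.

Put $d_n=x_{n+1}-x_n$. By (2.3) again, $|F(x_{n+1})|\le f(x_{n+1})-f(x_n)+\sigma(x_n)d_n$. Since $|F(x_n)|\ge\sigma(x_n)|d_n|$, it follows that

$$\Delta_{n+1}\ge\Delta_n+\sigma(x_n)(|d_n|-d_n). \tag{3.1}$$

This closes the induction.

If no $d_n$ is negative, $\{x_n\}$ is monotone and bounded. Otherwise some $\Delta_N$ is positive, and $\sigma(x_n)\ge f(x_n)/t^\star\ge\Delta_N/t^\star$ for $n\ge N$. As $\Delta_n\le\eta$, (3.1) shows that the negative steps are summable. In both cases the bounded sequence $\{x_n\}$ converges, and Lemma 2.1(d) applies. ∎

We now work in the Euclidean plane, with coordinates $(u,v)$. For a compactly supported real $C^2$ function $G$, put
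$$M_G(u)=\max_v\|G''(u,v)\|,\qquad[G]=\int_{\mathbb R}M_G(u)\,du,\qquad\Lambda(G)=G(0,1)-2G_v(0,1).$$
The function $M_G$ is continuous and has compact support. We use $M_G$ and $\Lambda(G)$ also for functions on the half-plane $u\ge0$.

**Lemma 3.3.** *There is $G\in C_c^2(\mathbb R^2)$, odd in $v$, with $[G]<\Lambda(G)=1$.*

*Proof.* By homogeneity it suffices to achieve $[G]<\Lambda(G)$.

*Step 1: reflected harmonic functions.* On $u\ge0$ consider a finite sum
$$V_0(u,v)=\sum_j\frac{c_j}{k_j}e^{-k_ju}\sin(k_jv),\qquad c_j,k_j>0,\quad\sum_jc_j=1.$$
The Hessian of $e^{-ku}\sin kv$ has norm $k^2e^{-ku}$, so $\int_0^\infty\sup_v\|V_0''\|\,du\le1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported and equal to $1$ on $[-1,1]$. Put $V=V_0\,\chi(u/N)\chi(v/N)$ with $N\ge2$. Both $V_0$ and its gradient decay exponentially in $u$, uniformly in $v$. Hence, given $\epsilon>0$, we can fix $N$ so large that $\int_0^\infty M_V(u)\,du\le1+\epsilon$. Note that $V=V_0$ near $\{0\}\times[-1,1]$, and that
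$$|V_u(0,v)|\le b:=\sup_w\Bigl|\sum_jc_j\sin(k_jw)\Bigr|\le1.$$

Let $\mu\ge0$ be continuous, even and compactly supported, with integral $2$. For $\tau>0$ put
$$\mu_\tau(u)=\frac{\mu(u/\tau)}{\tau},\qquad\vartheta_\tau(u)=\frac12\int_{\mathbb R}|u-w|\,\mu_\tau(w)\,dw.$$
Then $\vartheta_\tau>0$, $|\vartheta_\tau'|\le1$ and $\vartheta_\tau''=\mu_\tau$. Outside a symmetric interval of length $O(\tau)$ containing the support of $\mu_\tau$, we have $\vartheta_\tau(u)=|u|$. On that interval, $\vartheta_\tau=O(\tau)$.

The function $V^\tau(u,v)=V(\vartheta_\tau(u),v)$ lies in $C_c^2(\mathbb R^2)$. It is even in $u$ and odd in $v$. With $A_\tau(u)=M_V(\vartheta_\tau(u))$, the chain rule gives

$$\|(V^\tau)''(u,v)\|\le A_\tau(u)+\mu_\tau(u)\,|V_u(\vartheta_\tau(u),v)|,\qquad\int_{\mathbb R}A_\tau\,du\le2+2\epsilon+O(\tau). \tag{3.2}$$

*Step 2: a bump with prescribed slope.* Take $k_j=j$ and $c_j=1/(jH_n)$ for $1\le j\le n$, where $H_n=\sum_{j\le n}1/j$. The sums $\sum_{j\le n}j^{-1}\sin jw$ are bounded uniformly in $n$ and $w$ (see [15]). So $b\le\epsilon$ for large $n$.

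For any fixed $\mu$, (3.2) then gives $\limsup_{\tau\to0}[V^\tau]\le2+4\epsilon$, while $V^\tau_v(0,0)\to1$. Since $\epsilon$ is arbitrary, after normalizing we obtain $P\in C_c^2(\mathbb R^2)$, even in $u$ and odd in $v$, with
$$P_v(0,0)=1,\qquad2\le[P]\le2+10^{-4}.$$
The lower bound holds because $[P]\ge\int|P_{uv}(u,0)|\,du$.

*Step 3: combining the two.* Apply Step 1 again, now with
$$\epsilon=10^{-4},\quad c_1=c_2=\tfrac12,\quad k_1=\pi-\beta,\quad k_2=3\pi+\beta,\quad\beta=\tfrac1{20},\quad\mu=\frac{2M_P}{[P]}.$$
Since $\sin k_1=-\sin k_2=\sin\beta$, we have $V_u(0,\pm1)=0$. Also
$$\Lambda(V)=2\cos\beta+\frac{\sin\beta}2\Bigl(\frac1{k_1}-\frac1{k_2}\Bigr)>2-0.0025+\frac{0.049\cdot0.21}{2}>2.002.$$
Put $P_\tau(u,v)=\tau P(u/\tau,v/\tau)$ and
$$G(u,v)=V^\tau(u,v)-P_\tau(u,v-1)-P_\tau(u,v+1).$$
This function is odd in $v$. For small $\tau$ the two bumps have disjoint supports, within distance $O(\tau)$ of $(0,\pm1)$. Since $P(0,0)=0$ and $P_v(0,0)=1$,
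$$\lim_{\tau\to0}\Lambda(G)=\Lambda(V)+2>4.002.$$

Let $p_\tau(u)=M_P(u/\tau)/\tau$. It bounds the Hessian of each bump, and $\mu_\tau\le p_\tau$. Off the supports of the bumps, the term $\mu_\tau|V_u|$ in (3.2) is at most $(1+O(\tau))p_\tau$, because $b\le1$. On these supports it is $O(\tau)p_\tau$, because $V_u(0,\pm1)=0$. In both cases
$$\|G''(u,v)\|\le A_\tau(u)+(1+O(\tau))p_\tau(u).$$
Therefore $\limsup_{\tau\to0}[G]\le2+2\epsilon+[P]\le4.0003$. So $[G]<\Lambda(G)$ for small $\tau$. ∎

**Theorem 3.4.** *There are a $C^2$ map $F$ of the Euclidean plane and a continuous $\omega:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\omega(s)\,ds<1$ such that $(\mathcal C_1)$–$(\mathcal C_3)$ hold at $x_0=0$ and $f'(t^\star)<0$, but the iterates $x_1,x_2,\dots$ alternate between two distinct points.*

*Proof.* Take $G$ from Lemma 3.3. Let $\psi$ be smooth, equal to $1$ near $0$, and supported in $\overline U(0,1/2)$. For large $\ell$ define
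$$F(u,v)=\bigl(u-\ell,\ \ v+G(u-\ell,v)-\psi(u/\ell,v/\ell)\bigr),\qquad\omega(r)=\max_{\|x\|=r}\|F''(x)\|.$$
Then $F(0)=(-\ell,-1)$ and $F'(0)=I$, and $\omega$ is continuous.

The term with $\psi$ contributes $O(1/\ell)$ to $\int_0^\infty\omega(r)\,dr$. On the support of $G(u-\ell,v)$ we have $\|(u,v)\|=u+O(1/\ell)$. By uniform continuity of $M_G$, the contribution of $G$ to $\omega(r)$ is therefore at most $M_G(r-\ell)+o(1)$, uniformly in $r$. It vanishes outside an interval of bounded length. So for large $\ell$,
$$\int_0^\infty\omega(r)\,dr\le[G]+o(1)<1.$$
Consequently $\inf\sigma>0$. With $\eta=\|F(0)\|$ and $R$ large, $(\mathcal C_1)$–$(\mathcal C_3)$ hold and $f'(t^\star)<0$. Moreover, $F'$ is invertible everywhere.

We have $x_1=(\ell,1)$. On the line $u=\ell$ a Newton step preserves $u$ and acts by the odd map
$$v\mapsto v-\frac{v+G(0,v)}{1+G_v(0,v)}.$$
The equation $\Lambda(G)=1$ says that $1+G(0,1)=2(1+G_v(0,1))$. So this map exchanges $1$ and $-1$. ∎

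## 4. Applications

In the real space $L^2[0,1]$ consider

$$x(s)=y(s)+\nu\,a(\|x\|)\int_0^1\mathcal G(s,t)x(t)\,dt,\qquad\nu\ne0, \tag{4.1}$$

where $\mathcal G(s,t)=\min(s,t)(1-\max(s,t))$ is the Green kernel. For affine $y$ this is the nonlocal boundary value problem
$$x''+\nu\,a(\|x\|)x=0,\qquad x(0)=y(0),\quad x(1)=y(1).$$
The integral operator $\mathcal K$ with kernel $\mathcal G$ has norm $\pi^{-2}$, attained at $\sin\pi s$.

Put $Q(x)=a(\|x\|)x$ and $F(x)=x-y-\nu\mathcal KQ(x)$, and start at $x_0=0$. In both examples below, $a$ is smooth with $a'>0$ on $(0,\infty)$, both $a(r)$ and $ra'(r)$ tend to $0$ as $r\to0$, and
$$q(r):=1+ra''(r)/a'(r)\in[0,1].$$
So $F$ is $C^1$ and $F'(0)=I$. We assume $y\ne0$ and take $\eta=\|y\|$.

Let $x=rz$ with $r>0$ and $\|z\|=1$. Let $h=\xi z+w$ be a unit vector with $w\perp z$. Differentiation gives
$$Q''(x)(h,h)=a'(r)\bigl[(1+q\xi^2)z+2\xi w\bigr].$$
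The squared norm of the bracket is $(1+q\xi^2)^2+4\xi^2(1-\xi^2)$, whose maximum is $4/(2-q)$. By polarization and the parallelogram law,

$$\|F''(x)\|\le\frac{2|\nu|\,a'(r)}{\pi^2\sqrt{2-q(r)}}. \tag{4.2}$$

**Example 4.1.** Let $a(r)=r^p$ with $0<p<1$. Then $q=p$, and (4.2) gives
$$\omega(r)=cp\,r^{p-1},\qquad c=\frac{2|\nu|}{\pi^2\sqrt{2-p}}.$$
Here $F'$ is not Lipschitz continuous near $x_0$, so no theorem with a nondecreasing bound applies. Condition $(\mathcal C_4)$ holds. By Theorem 2.3 and (2.10) with $R=c^{-1/p}$, Newton's method converges if
$$c\,\|y\|^p\le\Bigl(\frac p{1+p}\Bigr)^p,$$
and quadratically if the inequality is strict. For $p=1/2$ and $\nu=1$ the condition is $\|y\|\le\pi^4/8\approx12.18$.

This has the form of Vertgeim's condition for the *modified* Newton method. For general Hölder continuous derivatives, the criteria for (1.2) surveyed in [2] are more restrictive. Under the pointwise bound considered here there is no such gap.

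**Example 4.2.** Let $a(r)=\log(1+r)$. Then $q=1/(1+r)$, and (4.2) allows
$$\omega(r)=\frac c{1+r},\qquad c=\frac{2|\nu|}{\pi^2}.$$
Taking $z=h=\sqrt2\sin\pi s$ shows that $\|F''(rz)\|\to c$ as $r\to0$. So every nondecreasing bound is at least $c$, and the classical majorant principle gives at best $\|y\|\le1/(2c)$.

Theorem 2.3 and (2.10), with $R=e^{1/c}-1$, give convergence for
$$\|y\|\le c\,(e^{1/c}-1)-1,$$
again quadratic if the inequality is strict. For $\nu=1$ the admissible norm of $y$ grows from about $2.47$ to about $26.97$. The ratio of the two thresholds grows exponentially in $1/|\nu|$ as $\nu\to0$.

## Conclusion

Under a pointwise radial bound $\omega$ on the second derivative, a zero of Kantorovich's majorant guarantees the convergence of Newton's method if $r\omega(r)$ is nondecreasing, if the majorant is log-concave, or if the equation is a real scalar one. In the first case the classical error bounds persist as well. For general continuous $\omega$ the criterion fails in the plane.

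We have not decided whether the criterion suffices for every nonincreasing $\omega$ in dimension at least two. For bounded nonincreasing $\omega$ outside our two classes, we obtain only the sufficient condition of Remark 2.4(c).

## References

[1] I. K. Argyros and S. Hilout, *On the convergence of Newton's method under ω\*-conditioned second derivative*, Appl. Math. (Warsaw) 38 (2011), 341–355.

[2] F. Cianciaruso and E. De Pascale, *Newton–Kantorovich approximations when the derivative is Hölderian: old and new results*, Numer. Funct. Anal. Optim. 24 (2003), 713–723.

[3] A. Dubin, *An improved convergence theorem for the Newton method under relaxed continuity assumptions*, arXiv:1503.03543 (2015).

[4] J. A. Ezquerro, D. González and M. A. Hernández, *Majorizing sequences for Newton's method from initial value problems*, J. Comput. Appl. Math. 236 (2012), 2246–2258.

[5] J. A. Ezquerro, D. González and M. A. Hernández, *A general semilocal convergence result for Newton's method under centered conditions for the second derivative*, ESAIM Math. Model. Numer. Anal. 47 (2013), 149–167.

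[6] J. A. Ezquerro and M. A. Hernández, *On an application of Newton's method to nonlinear operators with ω-conditioned second derivative*, BIT 42 (2002), 519–530.

[7] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534 (2010).

[8] O. P. Ferreira and B. F. Svaiter, *Kantorovich's majorants principle for Newton's method*, Comput. Optim. Appl. 42 (2009), 213–229.

[9] M. A. Hernández and M. A. Salanova, *Indices of convexity and concavity. Application to Halley method*, Appl. Math. Comput. 103 (1999), 27–49.

[10] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.

[11] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973), 335–343.

[12] X. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comp. 68 (1999), 169–186.

[13] X. Wang and C. Li, *Convergence of Newton's method and uniqueness of the solution of equations in Banach spaces II*, Acta Math. Sin. (Engl. Ser.) 19 (2003), 405–412.

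[14] P. P. Zabrejko and D. F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim. 9 (1987), 671–684.

[15] A. Zygmund, *Trigonometric Series*, Vol. I, 2nd ed., Cambridge Univ. Press, Cambridge, 1959.
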